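# Generalized Penalty Method for Locking Materials: Sharp Conditions on the Perturbed Yield Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized penalty method of Xiao and Sofonea for the frictionless contact of a three-dimensional locking body. Their convergence theorem allows the constant yield limit $k$ of the von Mises constraint to be replaced by constants $k_n\to k$. We determine how far it extends to functions $k_n(x)$. We assume that $k_n\to k$ in measure, that $k_n\ge\kappa$ for a constant $0<\kappa<k$, and that the perturbed gaps are constants converging to the exact gap. The method converges, for all penalty parameters tending to zero, if the sets $\{k_n<k-\epsilon\}$ have vanishing two-dimensional Hausdorff content for each $\epsilon>0$. An example shows that no gauge $o(r^2)$ can replace $r^2$. In this example the penalized solutions converge strongly to the solution of another problem, which has an additional Tresca constraint. This is the worst case: convergence holds for all sequences $\{k_n\}$ as above if and only if the exact solution satisfies that constraint. For $0<s\le1$ and $1\le p<\infty$, convergence of $k_n\ge\kappa$ to $k$ in $W^{s,p}$ guarantees convergence of the method for all data if and only if $sp>1$ or $s=p=1$.

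**Keywords** Variational–hemivariational inequality · Penalty method · Locking material · Hausdorff content · Tresca constraint

**Mathematics Subject Classification** 49J40 · 47J20 · 74M15 · 49J45

## 1 Introduction

Penalty methods remove the constraints from a variational or variational–hemivariational inequality at the price of a small parameter. Convergence results for a fixed penalty operator can be found in [11,13]. Xiao and Sofonea [17] allowed the operator to vary with the parameter. Their application is a contact model from [16] whose constraints involve two measured quantities, a yield limit $k>0$ and a gap $g>0$. They proved that the method still converges when these are replaced by constants $k_n\to k$ and $g_n\to g$. Measurement errors and material defects, however, vary from point to point and need not be uniformly small. We ask which errors of this kind the method tolerates.

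Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Its boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Let $V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_1\}$. We write $e(v)=\varepsilon^D(v)$ for the deviator of the linearized strain and $v_\nu$ for the normal displacement, and we set
$$K=\{v\in V:\ |e(v)|\le k\text{ a.e. in }\Omega,\ \ v_\nu\le g\text{ a.e. on }\Gamma_3\}.$$
The contact problem is the following.

**Problem $\mathcal Q$.** *Find $u\in K$ such that*
$$\langle Au,v-u\rangle+\varphi(v)-\varphi(u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall\,v\in K.\tag{1}$$

Here $A$ is the elasticity operator, $\varphi$ and $j$ describe the foundation, $j^0$ is the Clarke directional derivative, and $f$ is the load. Given $\lambda_n>0$ and positive measurable functions $k_n$ and $g_n$, define $P_n:V\to V^*$ by
$$\langle P_nu,v\rangle=\int_\Omega\big(|e(u)|-k_n\big)^+\frac{e(u)}{|e(u)|}\cdot e(v)\,dx+\int_{\Gamma_3}p_\nu(u_\nu-g_n)\,v_\nu\,da,\tag{2}$$
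where $p_\nu$ is a normal compliance function. For constant thresholds this is the operator (80) of [17].

**Problem $\mathcal Q_n$.** *Find $u_n\in V$ such that*
$$\Big\langle Au_n+\frac1{\lambda_n}P_nu_n,\,v-u_n\Big\rangle+\varphi(v)-\varphi(u_n)+j^0(u_n;v-u_n)\ge\langle f,v-u_n\rangle\qquad\forall\,v\in V.\tag{3}$$

The convergence $u_n\to u$ in [17, Theorem 16] rests on approximating each $v\in K$ by zeros of $P_n$. This is done by multiplying $v$ by a constant close to one. The same device works when $k_n\to k$ uniformly. Uniform convergence is also the hypothesis of the stability results for gradient constraints in [4] and [12, Proposition 2.3], and we know of no weaker one for Problem $\mathcal Q$. In the Sobolev scale $W^{s,p}(\Omega)$, $0<s\le 1$, it requires $sp>3$.

This paper has two aims. Both concern yield limits $k_n\ge\kappa>0$ which converge to $k$ in measure, with constant gaps $g_n\to g$.

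The first aim is to show that uniform convergence is far from necessary. Errors of fixed size are harmless if they occur on sets of small *area*, in the sense of the Hausdorff content $\mathcal H^2_\infty$ (Theorem 6). In particular, convergence in $W^{1,1}(\Omega)$ suffices, and so does weak convergence in $H^1(\Omega)$.

The second aim is to show by an example that this is the limit, and to describe what happens beyond it. For a trace-free symmetric tensor $\tau$, let
$$T(\tau)=\big(\lambda_{\max}(\tau)-\lambda_{\min}(\tau)\big)/\sqrt2$$
be its Tresca norm, and put
$$K_T=\{v\in K:\ T(e(v))\le\kappa\text{ a.e. in }\Omega\}.$$
For any prescribed $\lambda_n\to0$ we construct smooth $k_n$ which converge to $k$ in every $W^{s,p}$ with $s<1$ and $sp\le1$, while $u_n$ converges to the solution of (1) *with $K$ replaced by $K_T$* (Theorem 7). No sequence does worse: solutions lying in $K_T$ are always recovered (Corollary 8). We treat only dimension three and do not give rates.

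Several earlier ideas lie behind the proofs. The exponent two appears because a nonzero trace-free symmetric matrix has rank at least two. For the same reason, a divergence-free measure with such values does not charge sets of zero area, by a theorem of Arroyo-Rabasa, De Philippis, Hirsch and Rindler [3, Corollary 1.4]. The role of the Tresca norm is related by duality to Bouchitté's vanishing mass conjecture [6], recently resolved by Gennaioli and Rindler [9]. A Tresca set also arises from concentration in a damage model [5]. We do not use these theorems, and instead construct admissible displacements directly. The construction uses mollification with a variable radius, as in Müller's truncation theorem [14]. It also uses Lipschitz fields whose divergence is large on a small set. Fields of this kind appear in [2,8] and [18, Sect. 4], and we claim no novelty for the statement of Lemma 10.

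Section 2 contains the hypotheses and some auxiliary facts. The main results are stated and proved in Sect. 3. Section 4 treats particular cases, including the Sobolev scale. Section 5 shows that the remaining restrictions are needed and gives the mechanical interpretation.

## 2 Preliminaries

We equip $V$ with the norm $\|v\|_V=\|\varepsilon(v)\|_{L^2}$, which is equivalent to the $H^1$ norm. We denote by $\mathbb S_D$ the space of trace-free symmetric $3\times3$ matrices with the Euclidean norm, and write $y\odot\xi=(y\otimes\xi+\xi\otimes y)/2$. The Lebesgue measure of a set $E$ is $|E|$, and $c$ is a positive constant which may change from line to line. Throughout the paper we fix constants $g>0$ and $0<\kappa<k$, and we assume the following.

- (H1) $A:V\to V^*$ is Lipschitz continuous and strongly monotone with constant $m_A$, and $f\in V^*$.
- (H2) $\varphi:V\to\mathbb R$ is convex and Lipschitz continuous.
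- (H3) $j:V\to\mathbb R$ is locally Lipschitz and $\|\zeta\|_{V^*}\le c_0+c_1\|v\|_V$ for $\zeta\in\partial j(v)$. Moreover, for some $\alpha_j<m_A$,
$$j^0(v;w-v)+j^0(w;v-w)\le\alpha_j\|v-w\|_V^2\qquad\forall\,v,w\in V.$$
- (H4) $p_\nu:\Gamma_3\times\mathbb R\to\mathbb R_+$ is measurable in $x$, is nondecreasing and uniformly Lipschitz in $r$, and vanishes exactly for $r\le0$.

These conditions follow from assumptions (57)–(64) and (73) of [17]. Let $K_n$ be defined like $K$, with $k_n,g_n$ in place of $k,g$. The operator $P_n$ is monotone and Lipschitz, and it vanishes on $K_n$. The next result is therefore contained in [17, Theorems 6 and 9]; see also [13].

**Theorem 1** *For each nonempty closed convex set $C\subset V$, inequality (1) with $C$ in place of $K$ has a unique solution $u_C$. Problem $\mathcal Q_n$ has a unique solution $u_n$.*

We write $u=u_K$ and $u_T=u_{K_T}$.

**Definition 2** For $E\subset\mathbb R^3$ and $h:(0,\infty)\to(0,\infty)$, the Hausdorff content $\mathcal H^h_\infty(E)$ is the infimum of $\sum_ih(r_i)$ over all countable covers of $E$ by open balls $B(x_i,r_i)$. For $h(r)=r^m$ we write $\mathcal H^m_\infty$.

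Recall that $\mathcal H^3_\infty(E)\le c|E|$ and $|E|\le c\,\mathcal H^m_\infty(E)^{3/m}$ for $m=2,3$. We shall need the following special case of a theorem of Caffarelli, Nirenberg and Spruck [7, Theorem 7.1].

**Proposition 3** *Let $B\subset\mathbb R^m$ be a ball and let $\Phi\in C^\infty(\overline B\times\mathbb R^m)$ be positive. Suppose that some smooth convex function $\underline U$, vanishing on $\partial B$, satisfies $\det D^2\underline U\ge\Phi(x,\nabla\underline U)$. Then $\det D^2U=\Phi(x,\nabla U)$ has a convex solution $U\in C^\infty(\overline B)$ vanishing on $\partial B$.*

For a unit vector $\xi$, let $R_\xi$ be the orthogonal projection of $\mathbb S_D$ onto $\mathbb S_\xi=\{\tau\in\mathbb S_D:\tau\xi=0\}$. We put
$$H_2=\{\tau\in\mathbb S_D:|\tau|\le k\},\qquad H_3=\{\tau\in H_2:T(\tau)\le\kappa\},\qquad C_2=K,\qquad C_3=K_T.$$

**Lemma 4** (a) *For $\tau\in\mathbb S_D$ we have $T(\tau)=\max_\xi|R_\xi\tau|$ and $T(R_\xi\tau)=|R_\xi\tau|$. Moreover, $\tau-R_\xi\tau=(y\odot\xi)^D$ for a vector $y$ depending linearly on $\tau$.*

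(b) *Let $N\in\mathbb S_D$ have norm one and eigenvalues ordered so that $|\mu_1|\ge|\mu_2|\ge|\mu_3|$. Then, for $m=2,3$,*
$$N\cdot Q-\kappa\le\sqrt6\,k\,|\mu_m|\qquad\forall\,Q\in H_m.$$

*Proof* (a) Let $a_1\ge a_2$ be the eigenvalues of the quadratic form of $\tau$ restricted to $\xi^\perp$. Then $R_\xi\tau$ has eigenvalues $0$ and $\pm(a_1-a_2)/2$. This gives both identities. The tensors $(y\odot\xi)^D$ form a three-dimensional space orthogonal to the two-dimensional space $\mathbb S_\xi$, and $\dim\mathbb S_D=5$. This gives the last assertion.

(b) Since $\operatorname{tr}N=0$, we have $|\mu_1|=|\mu_2|+|\mu_3|$. Hence $2\mu_2^2\le1\le6\mu_2^2$, which settles the case $m=2$. If $Q\in H_3$, then for a suitable $t$ the eigenvalues of $Q-tI$ have modulus at most $\kappa/\sqrt2$. Therefore
$$N\cdot Q\le\frac{\kappa}{\sqrt2}\big(|\mu_1|+|\mu_2|+|\mu_3|\big)=\sqrt2\,\kappa\big(|\mu_2|+|\mu_3|\big)\le\kappa+\sqrt2\,\kappa|\mu_3|.\qquad\square$$

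In particular, $T$ is a norm and $T(\tau)\le|\tau|$. Thus $H_2$ and $H_3$ are compact convex sets containing the ball of radius $\kappa$.

The next lemma adapts the argument of [17, Theorem 10] to limit sets other than $K$.

**Lemma 5** *Let $\lambda_n\to0$.*

(a) *The sequence $\{u_n\}$ is bounded in $V$, and*
$$\int_\Omega\big((|e(u_n)|-k_n)^+\big)^2dx+\int_{\Gamma_3}p_\nu(u_{n\nu}-g_n)(u_{n\nu}-g_n)\,da\le c\lambda_n.\tag{4}$$
*If $k_n\to k_*$ in measure and $g_n\to g_*$ uniformly, then every weak cluster point $\tilde u$ of $\{u_n\}$ satisfies $|e(\tilde u)|\le k_*$ and $\tilde u_\nu\le g_*$ a.e.*

(b) *If a closed convex set $C$ contains all weak cluster points of $\{u_n\}$ and $\operatorname{dist}_V(u_C,K_n)\to0$, then $u_n\to u_C$ in $V$.*

*Proof* (a) Taking $v=0$ in (3) and using (H1)–(H3), we get
$$(m_A-\alpha_j)\|u_n\|_V^2+\lambda_n^{-1}\langle P_nu_n,u_n\rangle\le c\|u_n\|_V.$$
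The left side of (4) is at most $\langle P_nu_n,u_n\rangle$, so boundedness and (4) follow. The functions $(|e(u_n)|-k_*)^+$ tend to zero in measure and are bounded in $L^2$, so they tend to zero in $L^1$. By weak lower semicontinuity, $|e(\tilde u)|\le k_*$. The inequality $\tilde u_\nu\le g_*$ follows from (4), the compactness of the trace, Fatou's lemma and (H4).

(b) Put $z=u_C$ and choose $v_n\in K_n$ with $v_n\to z$. By monotonicity, $\langle P_nu_n,v_n-u_n\rangle\le0$. Take $v=v_n$ in (3) and drop this term. Since $Au_n$ and $\partial j(u_n)$ are bounded, replacing $v_n$ by $z$ in the remaining terms costs $o(1)$. Now (H1) and (H3) give
$$(m_A-\alpha_j)\|u_n-z\|_V^2\le-\Psi(u_n)+o(1),$$
where
$$\Psi(v)=\langle Az-f,v-z\rangle+\varphi(v)-\varphi(z)+j^0(z;v-z).$$
The function $\Psi$ is convex, continuous and nonnegative on $C$. Hence $\liminf\Psi(u_n)\ge0$, and $u_n\to z$. $\square$

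## 3 Main Results

We consider the following assumptions on the perturbed data:
$$\lambda_n>0,\quad\lambda_n\to0,\quad g_n\text{ is a positive constant},\quad g_n\to g;\tag{5}$$
$$k_n\ge\kappa\text{ a.e. in }\Omega,\qquad k_n\to k\text{ in measure};\tag{6}$$
$$\mathcal H^2_\infty\big(\{x\in\Omega:k_n(x)<k-\epsilon\}\big)\to0\qquad\forall\,\epsilon>0.\tag{7}$$
Changing $k_n$ on a null set does not change $u_n$, so (7) is required for only one choice of representatives.

**Theorem 6** *Assume (H1)–(H4), (5) and (6).*

(i) *If (7) holds, then $\operatorname{dist}_V(v,K_n)\to0$ for every $v\in K$, and $u_n\to u$ in $V$.*

(ii) *Even without (7), $\operatorname{dist}_V(v,K_n)\to0$ for every $v\in K_T$. If $u\in K_T$, then $u_n\to u$ in $V$.*

The next theorem shows that both parts are optimal.

**Theorem 7** *Let $\lambda_n\to0$ be any positive sequence, and let $h$ satisfy $h(r)/r^2\to0$ as $r\to0$. There exist $k_n\in C^\infty(\overline\Omega)$ with $\kappa\le k_n\le k$ such that:*

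(i) $\mathcal H^h_\infty(\{k_n\ne k\})\to0$;

(ii) *$k_n\to k$ in $W^{s,p}(\Omega)$ whenever $0<s<1$, $1\le p<\infty$ and $sp\le1$;*

(iii) *for all $A,f,\varphi,j,p_\nu$ satisfying (H1)–(H4) and all $g_n$ satisfying (5), we have $u_n\to u_T$ in $V$.*

If $u\notin K_T$, then $u_T\ne u$. The two theorems therefore give an exact criterion.

**Corollary 8** *Assume (H1)–(H4) and (5). Then $u_n\to u$ for every sequence $\{k_n\}$ satisfying (6) if and only if $T(e(u))\le\kappa$ a.e. in $\Omega$.*

The proofs use five lemmas. Let $S$ be the support of the surface measure restricted to $\Gamma_1$. This is a compact set, and $\Gamma_1\setminus S$ has zero surface measure. For $m=2,3$, let $D_m$ be the set of $v\in C_c^\infty(\mathbb R^3\setminus S)^3$ such that
$$e(v)(x)\in\operatorname{int}H_m\quad\forall\,x\in\overline\Omega,\qquad v_\nu\le g'\text{ a.e. on }\Gamma_3\text{ for some }g'<g.$$
Restriction to $\Omega$ maps $D_m$ into $C_m$. The first part of the next lemma is of the type studied by Reshetnyak [15], and the cutoff in the second part goes back to Ahlfors [1].

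**Lemma 9** (a) *Let $\omega(t)=t(1+|\log t|)$. Every $v\in K$ is continuous on $\overline\Omega$, and*
$$|v(x)-v(x')|\le c\,(\|v\|_V+k)\,\omega(|x-x'|).$$

(b) *$D_m$ is dense in $C_m$ for the norm of $V$.*

*Proof* (a) Write $\varepsilon(v)=e+\vartheta I$. With summation over repeated indices, the compatibility equations give
$$\partial_a\partial_b\vartheta+\delta_{ab}\Delta\vartheta=\partial_a\partial_le_{lb}+\partial_b\partial_le_{la}-\Delta e_{ab},\qquad2\Delta\vartheta=\partial_a\partial_be_{ab}.$$
Also, $\partial_a\partial_bv_l=\partial_a\varepsilon_{lb}+\partial_b\varepsilon_{la}-\partial_l\varepsilon_{ab}$. Hence, in the sense of distributions,
$$\text{each third derivative of }v\text{ is a linear combination of second derivatives of }e(v).\tag{8}$$

Since $\Omega$ is Lipschitz, we can cover $\overline\Omega$ by finitely many open sets $O_l$ with two properties. First, there is an open ball $Y_l$ such that $x+tY_l\subset\Omega$ for $x\in O_l\cap\overline\Omega$ and $0<t\le1$. Second, any $x,x'\in O_l\cap\overline\Omega$ are joined in this set by a path of length at most $c|x-x'|$. Choose a probability density $\rho_l\in C_c^\infty(Y_l)$, extend $v$ by zero, and put
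$$v_l(x,t)=\int v(x+ty)\rho_l(y)\,dy.$$
By (8) and two integrations by parts, $|\nabla^3_{x,t}v_l|\le ckt^{-2}$ on $(O_l\cap\overline\Omega)\times(0,1]$. At $t=1$, the derivatives of order at most two are bounded by $c\|v\|_V$. Integrating twice in $t$ gives
$$|\nabla_{x,t}v_l|\le c\,(\|v\|_V+k)(1+|\log t|).$$
Thus $v_l(\cdot,t)$ converges uniformly to $v$ on $O_l\cap\overline\Omega$, with error at most $c(\|v\|_V+k)\omega(t)$. Taking $t=|x-x'|$ proves the estimate for nearby points, and hence for all points.

(b) Let $v\in C_m$. By (a), $v=0$ on $S$ and $|v(x)|\le c\,\omega(\operatorname{dist}(x,S))$. Let $\epsilon>0$. Since $\int_0^\epsilon dt/\omega(t)=\infty$, there is a Lipschitz function $\zeta:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\epsilon,\infty)$ and satisfies $|\zeta'|\,\omega\le\epsilon$. The field $\tilde v=\zeta(\operatorname{dist}(\cdot,S))\,v$ vanishes near $S$, and $|\nabla\tilde v-\zeta\nabla v|\le c\epsilon$. Consequently $\tilde v\to v$ in $V$ as $\epsilon\to0$, and
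$$\operatorname{dist}(e(\tilde v),H_m)\le c\epsilon,\qquad\tilde v_\nu\le g.$$

Choose nonnegative $\chi_l\in C_c^\infty(O_l)$ whose sum is $1$ near $\overline\Omega$, and put $v^t=\sum_l\chi_l\,\tilde v_l(\cdot,t)$. For small $t$, this field belongs to $C_c^\infty(\mathbb R^3\setminus S)^3$. As $t\to0$, it converges to $\tilde v$ in $V$ and uniformly on $\overline\Omega$. On $\overline\Omega$ we have
$$e(v^t)=\sum_l\chi_l\,e(\tilde v_l(\cdot,t))+\sum_l\big((\tilde v_l(\cdot,t)-\tilde v)\odot\nabla\chi_l\big)^D.$$
The first sum is an average of values of $e(\tilde v)$, and the second tends to zero uniformly. Hence $(1-\sqrt\epsilon)v^t\in D_m$ if first $\epsilon$ and then $t$ are small enough. $\square$

**Lemma 10** *Let $m\in\{2,3\}$ and let $Z\subset\mathbb R^m$ be a nonempty open set of finite measure. There is a $1$-Lipschitz map $\psi:\mathbb R^m\to\mathbb R^m$ such that*
$$\|\psi\|_\infty\le c|Z|^{1/m},\qquad\operatorname{div}\psi\ge\tfrac12\ \text{ a.e. in }Z,$$
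*where $c$ is an absolute constant.*

*Proof* Let $Z'\subset Z$ be compact. Choose $\Theta\in C^\infty(\mathbb R^m)$ with $0<\Theta\le1$, $\Theta=1$ on $Z'$ and $\int\Theta\le2|Z|$. On $B_R=B(0,R)$ consider the problem
$$\det D^2U=\Theta(x+\nabla U),\qquad U=0\text{ on }\partial B_R.$$
The function $(|x|^2-R^2)/2$ is a subsolution, so Proposition 3 gives a smooth convex solution $U$. The map $F(x)=x+\nabla U(x)$ is injective and has Jacobian at least one. Therefore
$$|\nabla U(B_R)|\le\int_{B_R}\det D^2U\,dx=\int_{B_R}\Theta(F(x))\,dx\le2|Z|.$$
Let $M=-\min U$. If $|y|<M/(2R)$, then $U(x)-y\cdot x$ has an interior minimum, so $y\in\nabla U(B_R)$. It follows that $M\le cR|Z|^{1/m}$. By convexity,
$$|\nabla U|\le2M/R\le c|Z|^{1/m}\qquad\text{on }\overline B_{R/2}.$$

Let $R$ be so large that this bound is less than $R/4$ and $Z'\subset B_{R/4}$. Brouwer's theorem, applied to $x\mapsto y-\nabla U(x)$, shows that $F(\overline B_{R/2})\supset B_{R/4}$. On $B_{R/4}$ define
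$$\psi(y)=y-F^{-1}(y)=\nabla U(F^{-1}(y)).$$
The matrix $\nabla\psi(y)$ is symmetric with eigenvalues $a_i/(1+a_i)$, where $a_i>0$ are the eigenvalues of $D^2U(F^{-1}(y))$. Thus $\psi$ is $1$-Lipschitz. For $y\in Z'$ we have $\prod_ia_i=\Theta(y)=1$. Some $a_i$ is then at least one, so $\operatorname{div}\psi(y)\ge1/2$.

Finally, let $Z'$ exhaust $Z$ and let $R\to\infty$. A subsequence of these maps converges locally uniformly, and the divergence inequality passes to the limit in the sense of distributions. $\square$

The next lemma is a form of the weak-type maximal inequality for Hausdorff content.

**Lemma 11** *Let $m\in\{2,3\}$ and $0<\delta<1$. Let $E\subset\mathbb R^3$ be nonempty, with $\mathcal H^m_\infty(E)<a$. There is an open set $G\supset E$, lying within distance $5(a/\delta)^{1/m}$ of $E$, such that $\mathcal H^m_\infty(G)<10^ma/\delta$ and*
$$\mathcal H^m_\infty(E\cap B(y,r))\le\delta r^m\qquad\forall\,y\notin G,\ r>0.\tag{9}$$

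*Proof* Cover $E$ by balls $B(x_i,r_i)$ which meet $E$ and satisfy $\sum r_i^m<a$. Let $\mu$ be the measure which places the mass $r_i^m$ at each $x_i$. Call $B(y,r)$ *heavy* if $\mu(B(y,r))>\delta(r/2)^m$, and let $G$ be the union of all heavy balls.

Each $B(x_i,2r_i)$ is heavy, so $G\supset E$. A heavy ball contains some $x_i$ and has radius less than $2(a/\delta)^{1/m}$. This gives the distance bound, and Vitali's covering lemma gives the bound on $\mathcal H^m_\infty(G)$.

Let $y\notin G$. If $B(x_i,r_i)$ meets $B(y,r)$, then $2r_i\le|x_i-y|<r+r_i$, so $x_i\in B(y,2r)$. The left side of (9) is thus at most $\mu(B(y,2r))$. This is at most $\delta r^m$ because $B(y,2r)$ is not heavy. $\square$

We come to the main construction. It moves the strain a little toward the ball of radius $\kappa$ on a set which is sparse in the sense of (9).

**Lemma 12** *There is a constant $c_*$, depending only on $k$ and $\kappa$, with the following property. Let $m\in\{2,3\}$, $L\ge1$ and $0<\eta\le1$, and put*
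$$\theta=\frac{\eta^2}{10L},\qquad\delta=\delta(L,\eta)=(\eta\theta^2)^m.$$
*Let $G$ be a bounded open set and let $E\subset G$ be a measurable set satisfying (9). Let $\beta\in[\eta,1]$ and $\gamma\in(0,\infty)$, and let $v:\mathbb R^3\to\mathbb R^3$ be $L$-Lipschitz with*
$$\operatorname{dist}(e(v),\beta H_m)\le\gamma\quad\text{a.e. in }G.$$
*Then there is a $(2L+c_*)$-Lipschitz map $w$, equal to $v$ outside $G$, such that*
$$\operatorname{dist}(e(w),\beta H_m)\le\gamma+c_*\eta\quad\text{a.e. in }G,\tag{10}$$
$$\operatorname{dist}(e(w),(\beta-\eta)H_m)\le\gamma+\eta\kappa+c_*\eta^2(1+\gamma^{-1})\quad\text{a.e. in }E.\tag{11}$$

*Proof* The proof has three steps. All constants $c$ depend only on $k$ and $\kappa$.

(i) *We make the strain almost constant on small balls.* Let $d(x)=\operatorname{dist}(x,\mathbb R^3\setminus G)$, and let $\rho$ be a fixed mollifier supported in the unit ball. Define
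$$\bar v(x)=\int v(x+\theta d(x)y)\rho(y)\,dy,\qquad M(x)=\int e(v)(x+\theta d(x)y)\rho(y)\,dy,$$
the latter for $x\in G$. For $|y|\le1$, the map $x\mapsto x+\theta d(x)y$ is bi-Lipschitz, and its gradient is within $\theta$ of the identity. Hence $\bar v$ is $2L$-Lipschitz and equals $v$ outside $G$, and $|e(\bar v)-M|\le cL\theta$ a.e. in $G$. By convexity, $\operatorname{dist}(M(x),\beta H_m)\le\gamma$ for every $x\in G$. Differentiating the kernel gives $|\nabla M|\le cL/(\theta d)$.

Take a Whitney covering of $G$ by balls $B_i=B(x_i,\theta^2d(x_i))$ which is locally finite and has overlap bounded by an absolute constant. Take a partition of unity $0\le\zeta_i\in C_c^\infty(B_i)$ with $|\nabla\zeta_i|\le c/(\theta^2d(x_i))$. With $M_i=M(x_i)$, we obtain
$$|e(\bar v)-M_i|\le cL\theta\le c\eta^2\quad\text{a.e. in }B_i.\tag{12}$$
Write
$$M_i=\beta Q_i+t_iN_i,\qquad Q_i\in H_m,\quad0\le t_i\le\gamma,\quad N_i\in\mathbb S_D,\quad|N_i|=1.$$

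(ii) *We construct Lipschitz fields $\phi_i$ such that*
$$|\nabla\phi_i|\le c,\qquad|\phi_i|\le c\,\delta^{1/m}d(x_i),\qquad N_i\cdot\big(Q_i+e(\phi_i)\big)\le\kappa\ \text{ a.e. in }E\cap B_i.\tag{13}$$
Put $b=(N_i\cdot Q_i-\kappa)^+$. If $b=0$ or $E\cap B_i=\emptyset$, take $\phi_i=0$. Otherwise let $\xi_1,\xi_2,\xi_3$ be orthonormal eigenvectors of $N_i$, with eigenvalues $|\mu_1|\ge|\mu_2|\ge|\mu_3|$. By Lemma 4(b), $0<b\le c|\mu_l|$ for $l\le m$.

Let $\pi x=(x\cdot\xi_1,\dots,x\cdot\xi_m)$. We have $B_i\subset B(y,2d(x_i))$ for some $y\notin G$. By (9), the set $\pi(E\cap B_i)$ therefore lies in an open set $Z\subset\mathbb R^m$ with $|Z|\le c\,\delta\,d(x_i)^m$. Let $\psi$ be given by Lemma 10, and set
$$\phi_i(x)=-2b\sum_{l=1}^m\mu_l^{-1}\psi_l(\pi x)\,\xi_l.$$
The first two bounds in (13) are immediate. Since $N_i$ is symmetric and trace-free,
$$N_i\cdot e(\phi_i)=N_i\cdot\nabla\phi_i=-2b\,(\operatorname{div}\psi)(\pi x)\le-b\quad\text{a.e. in }\pi^{-1}(Z).$$
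This gives the third bound.

(iii) *We patch these fields together.* Let $w=\bar v+\eta\sum_i\zeta_i\phi_i$. By the choice of $\delta$, we have $|\phi_i||\nabla\zeta_i|\le c\eta$. The sum $\sum_i\zeta_i\phi_i$ is locally Lipschitz in $G$, its gradient is bounded by $c$, and its modulus is bounded by $c\,d(x)$. Its extension by zero is therefore $c$-Lipschitz on $\mathbb R^3$. Using (12), we find
$$\Big|e(w)-\sum_i\zeta_i\big(M_i+\eta\,e(\phi_i)\big)\Big|\le c\eta^2\quad\text{a.e. in }G.\tag{14}$$
The distance to a convex set is a convex function, so (10) follows.

On $E\cap B_i$, put $X_i=Q_i+e(\phi_i)$. Then
$$M_i+\eta\,e(\phi_i)=(\beta-\eta)Q_i+(t_iN_i+\eta X_i),$$
and (13) gives
$$|t_iN_i+\eta X_i|^2\le\gamma^2+2\gamma\eta\kappa+c\eta^2\le\big(\gamma+\eta\kappa+c\eta^2/\gamma\big)^2.$$
Together with (14) and convexity, this proves (11). $\square$

**Lemma 13** *Let $m\in\{2,3\}$, $v\in D_m$ and $0<\epsilon<1$. Let $E_n\subset\Omega$ be measurable sets with $\mathcal H^m_\infty(E_n)\to0$. There are Lipschitz maps $w_n$, converging to $v$ uniformly on $\mathbb R^3$ and in $H^1(\Omega)^3$, such that for large $n$*
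$$|e(w_n)|\le k+3\epsilon\ \text{ a.e. in }\Omega,\qquad|e(w_n)|\le\kappa+2\epsilon\ \text{ a.e. in }E_n.$$

*Proof* If $E_n$ is empty, take $w_n=v$. Otherwise proceed as follows. Choose an integer $q$ such that $\eta=1/q$ satisfies $2c_*\eta\le\epsilon^2$. Let $L_0\ge1$ be a Lipschitz constant of $v$, and set
$$L_{l+1}=2L_l+c_*,\qquad\beta_l=1-l\eta,\qquad\gamma_l=\epsilon+l\eta(\kappa+\epsilon).$$
None of these numbers depends on $n$.

Put $G_q=E_n$. For $l=q-1,\dots,0$, obtain $G_l\supset G_{l+1}$ by applying Lemma 11 to $G_{l+1}$ with $\delta=\delta(L_l,\eta)$. Since $q$ is fixed, we can arrange that $\mathcal H^m_\infty(G_0)\to0$ and that $G_0$ lies within distance $o(1)$ of $\overline\Omega$ as $n\to\infty$. In particular, $e(v)\in H_m$ on $G_0$ for large $n$.

Starting from $v_0=v$, we construct $L_l$-Lipschitz maps $v_l$ such that
$$\operatorname{dist}(e(v_l),\beta_lH_m)\le\gamma_l\quad\text{a.e. in }G_l.$$
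Given $v_l$, let $v_{l+1}$ be the map provided by Lemma 12 with $G=G_l$ and $E=G_{l+1}$. The induction continues by (11), because $c_*\eta^2(1+\gamma_l^{-1})\le\eta\epsilon$.

Let $w_n=v_q$. On $E_n$ we have $|e(w_n)|\le\gamma_q=\kappa+2\epsilon$ a.e. On $G_l\setminus G_{l+1}$ the maps $w_n$ and $v_{l+1}$ agree, so their gradients agree a.e. there. By (10),
$$|e(w_n)|\le\beta_lk+\gamma_l+c_*\eta\le k+3\epsilon\quad\text{a.e. in }G_l\setminus G_{l+1}.$$
Outside $G_0$ we have $w_n=v$. Finally, the maps $w_n$ are $L_q$-Lipschitz and $|G_0|\to0$, which gives both convergences. $\square$

We can now prove the two theorems.

*Proof of Theorem 6* Take $m=2$ in case (i) and $m=3$ in case (ii). Fix $0<\epsilon<1$ and put $E_n=\{k_n<k-\epsilon\}$. Then $\mathcal H^m_\infty(E_n)\to0$, by (7) if $m=2$ and by (6) if $m=3$.

Let $v\in D_m$ and let $w_n$ be given by Lemma 13. Choose $\chi\in C_c^\infty(\mathbb R^3\setminus S)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $v$. Then $\chi w_n\in V$, and $\chi w_n\to v$ in $V$ and uniformly. Moreover, $w_n\odot\nabla\chi=(w_n-v)\odot\nabla\chi$ tends to zero uniformly. Hence, for large $n$,
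$$|e(\chi w_n)|\le k_n+5\epsilon\ \text{ a.e. in }\Omega,\qquad(\chi w_n)_\nu\le g_n\ \text{ a.e. on }\Gamma_3.$$
Since $k_n\ge\kappa$, it follows that $\frac{\kappa}{\kappa+5\epsilon}\chi w_n\in K_n$. Therefore
$$\limsup\operatorname{dist}_V(v,K_n)\le5\epsilon\|v\|_V/\kappa.$$
As $\epsilon$ is arbitrary, $\operatorname{dist}_V(v,K_n)\to0$. Lemma 9(b) extends this to every $v\in C_m$.

By Lemma 5(a), all weak cluster points of $\{u_n\}$ lie in $K$. If $u\in C_m$, then Lemma 5(b) with $C=K$ gives $u_n\to u$. $\square$

*Proof of Theorem 7* Fix a countable dense set $\mathcal N$ of unit vectors. Enumerate the planes $\{x\cdot\xi=a\}$, with $\xi\in\mathcal N$ and $a\in\mathbb Q$, as $\Pi_l=\{x\cdot\xi_l=a_l\}$. We shall lower the yield limit to $\kappa$ on thin plates around these planes. There are four steps.

(i) *For every $q\ge0$, the set*
$$D^q=\{v\in D_3:\ |e(v)|<\kappa\text{ on }\overline\Omega\cap(\Pi_1\cup\dots\cup\Pi_q)\}$$
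*is dense in $K_T$.*

For $q=0$ this is Lemma 9(b). Let $v\in D^{q-1}$, $\xi=\xi_q$ and $a=a_q$. By Lemma 4(a), $e(v)-R_\xi e(v)=(y\odot\xi)^D$ for a smooth field $y$ supported in the support of $v$. Put
$$v^t=v-t\arctan\Big(\frac{x\cdot\xi-a}{t}\Big)\,y,\qquad\beta_t=\Big(1+\frac{(x\cdot\xi-a)^2}{t^2}\Big)^{-1}.$$
Then $v^t\to v$ uniformly and in $V$ as $t\to0$, and
$$e(v^t)=(1-\beta_t)\,e(v)+\beta_tR_\xi e(v)+O(t)$$
uniformly. The projection $R_\xi$ increases neither $|\cdot|$ nor $T$. Hence the strict inequalities defining $D^{q-1}$ remain true for small $t$. On $\Pi_q$ we have $\beta_t=1$, so $|e(v^t)|\le T(e(v))+O(t)<\kappa$ on $\overline\Omega\cap\Pi_q$. Thus $v^t\in D^q$ for small $t$.

(ii) *We define $k_n$ and prove assertions (i) and (ii) of the theorem.*

Choose $b\in C_c^\infty(-1,1)$ with $0\le b\le1$ and $b=1$ on $[-\frac12,\frac12]$. Let
$$b_J(t)=\frac1J\sum_{i=J+1}^{2J}b(2^it).$$
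This function vanishes for $|t|\ge2^{-J}$ and equals one for $|t|\le2^{-2J-1}$. We claim that, for $0<s<1$ and $sp\le1$,
$$\|b_J\|_{W^{s,p}(\mathbb R)}\le cJ^{-\gamma}\quad\text{with }\gamma=\gamma(s,p)>0.\tag{15}$$
If $sp<1$, this follows from $\|b(2^i\cdot)\|_{W^{s,p}}\le c\,2^{i(s-1/p)}$. If $sp=1$, then $p>1$ and
$$|t|^{-1/p}\|b_J(\cdot+t)-b_J\|_{L^p}\le\frac cJ\,\Sigma(t),\qquad\Sigma(t)=\sum_{i=J+1}^{2J}\min\big\{(2^i|t|)^{-1/p},(2^i|t|)^{1-1/p}\big\}.$$
Here $\Sigma\le c$ and $\int\Sigma(t)\,dt/|t|\le cJ$. The $p$th power of the Gagliardo seminorm of $b_J$ is therefore at most $cJ^{1-p}$. Since also $\|b_J\|_{L^p}\le c\,2^{-J/p}$, (15) follows.

Let $\{z_i\}$ be dense in $K_T$. By step (i), choose $z_{i,q}\in D^q$ with $\|z_{i,q}-z_i\|_V\le1/q$ for $i\le q$. Define
$$\hat k_q(x)=\kappa+(k-\kappa)\prod_{l=1}^q\big(1-b_{J_q}(x\cdot\xi_l-a_l)\big),$$
where $J_q\ge2^q$ is so large that
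$$|e(z_{i,q})|\le\hat k_q\ \text{ in }\Omega\quad\text{for }i\le q,\qquad q\,4^{J_q}h(2^{-J_q})\le1/q.\tag{16}$$
The first requirement can be met by continuity, because $\hat k_q=k$ at distance at least $2^{-J_q}$ from the first $q$ planes.

The set $\Omega\cap\{\hat k_q\ne k\}$ is covered by $c\,q\,4^{J_q}$ balls of radius $2^{-J_q}$, so its $\mathcal H^h_\infty$ content tends to zero. Integrating out the variables parallel to each plane and using (15), we get
$$\|\hat k_q-k\|_{W^{s,p}(\Omega)}\le c\,q\,J_q^{-\gamma}\to0.$$
Finally, put $t_q=2^{-2J_q-1}$. Choose $q(n)\to\infty$ so slowly that $\lambda_n/t_{q(n)}\to0$, and let $k_n=\hat k_{q(n)}$.

(iii) *Every weak cluster point $\tilde u$ of $\{u_n\}$ belongs to $K_T$.*

Lemma 5(a) gives $\tilde u\in K$. Fix $\xi\in\mathcal N$ and use coordinates $x=(x',x_3)$ with $x_3=x\cdot\xi$. Let $\sigma\in C_c^\infty(\Omega;\mathbb S_\xi)$, and set
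$$I(v,a)=-\int(v\cdot\operatorname{Div}\sigma)(x',a)\,dx'.$$
For each $a$, this is a bounded linear functional of $v\in V$. Integration in $x_3$ shows that $|I(v,a)-I(v,a')|\le c\|v\|_V|a-a'|^{1/2}$. Since $\operatorname{Div}\sigma$ involves only derivatives in $x'$, we also have
$$I(v,a)=\int(e(v)\cdot\sigma)(x',a)\,dx'\quad\text{for a.e. }a.$$

Let $a\in\mathbb Q$ and $t=t_{q(n)}$. For large $n$, we have $k_n=\kappa$ on the plate $\{a<x_3<a+t\}$. Averaging across this plate and using (4) with the Cauchy–Schwarz inequality, we obtain
$$I(u_n,a)\le\frac\kappa t\int_a^{a+t}\!\!\int|\sigma|\,dx'dx_3+c\sqrt{\lambda_n/t}+c\sqrt t.$$
In the limit,
$$I(\tilde u,a)\le\kappa\int|\sigma(x',a)|\,dx'.\tag{17}$$
By continuity, (17) holds for all real $a$. Integration in $a$ gives $\int_\Omega e(\tilde u)\cdot\sigma\,dx\le\kappa\int_\Omega|\sigma|\,dx$ for all such $\sigma$. This means that $|R_\xi e(\tilde u)|\le\kappa$ a.e. Since $\mathcal N$ is countable and dense, Lemma 4(a) gives $T(e(\tilde u))\le\kappa$ a.e.

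(iv) *We prove that $u_n\to u_T$.*

Fix $i$. By (16), the fields $\min\{1,g_n/g\}\,z_{i,q(n)}$ belong to $K_n$ for large $n$, and they converge to $z_i$. By density, $\operatorname{dist}_V(v,K_n)\to0$ for every $v\in K_T$. Step (iii) and Lemma 5(b), with $C=K_T$, complete the proof. $\square$

## 4 Relevant Particular Cases

Throughout this section we assume (5).

**(a) A smooth solution which the method misses.** *We take $\langle Av,w\rangle=\int_\Omega\varepsilon(v)\cdot\varepsilon(w)\,dx$, $\varphi=j=0$ and a smooth body force.*

Let $\kappa<k'<k$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on a ball. With $\mathbf i_1,\mathbf i_2,\mathbf i_3$ the standard basis, put
$$u(x)=\sqrt2\,k'\,t\sin(x_2/t)\,\chi(x)\,\mathbf i_1.\tag{18}$$
Then $e(u)=\sqrt2\,k'\chi\cos(x_2/t)\,\mathbf i_1\odot\mathbf i_2+O(t)$. For small $t$ we have $|e(u)|<k$ everywhere, while $T(e(u))>\kappa$ on a nonempty open set. The field $u$ solves Problem $\mathcal Q$ with body force $-\operatorname{Div}\varepsilon(u)$, and neither constraint is active. Nevertheless, with the yield limits of Theorem 7, $u_n\to u_T\ne u$.

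**(b) Yield limits converging in a Sobolev space.** *We assume that $k_n\ge\kappa$ and replace the other conditions in (6) and (7) by convergence in $W^{s,p}(\Omega)$.*

**Corollary 14** *Let $0<s\le1$ and $1\le p<\infty$. The following are equivalent.*

(i) *For all data satisfying (H1)–(H4) and all $k_n\ge\kappa$ with $k_n\to k$ in $W^{s,p}(\Omega)$, we have $u_n\to u$ in $V$.*

(ii) *Either $sp>1$, or $s=p=1$.*

*Moreover, $u_n\to u$ whenever (H1)–(H4) hold, $k_n\ge\kappa$ and $k_n\rightharpoonup k$ in $W^{1,p}(\Omega)$ with $p>1$.*

*Proof* Theorem 7 and case (a) show that (i) implies (ii). For the converse we verify (7). Extend $k_n-k$ to functions $z_n\to0$ in $W^{s,p}(\mathbb R^3)$. We use their Lebesgue values, and the value zero at points which are not Lebesgue points.

If $s=1$, it suffices to treat $p=1$. By the coarea formula, some set $O=\{|z_n|>t\}$ with $0<t<\epsilon$ has perimeter at most $\epsilon^{-1}\|\nabla z_n\|_{L^1}$. Every point of $\{|z_n|>\epsilon\}$ is a density point of $O$. It is therefore the centre of a ball $B$ with $|O\cap B|=|B|/2$. The relative isoperimetric inequality and Vitali's lemma now give
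$$\mathcal H^2_\infty(\{|z_n|>\epsilon\})\le c\,\epsilon^{-1}\|\nabla z_n\|_{L^1}\to0.$$
This is the boxing inequality of Gustin [10].

If $s<1$ and $sp>1$, define
$$\mu_n(B)=\int_B\int_{\mathbb R^3}\frac{|z_n(x)-z_n(y)|^p}{|x-y|^{3+sp}}\,dy\,dx,\qquad\gamma_n=\mu_n(\mathbb R^3)^{1/2}\to0.$$
By Vitali's lemma, outside a set of content $\mathcal H^2_\infty$ at most $25\gamma_n$ we have $\mu_n(B(x,r))\le\gamma_nr^2$ for all $r\le1$. At such a point, the means of $z_n$ over $B(x,r)$ and $B(x,r/2)$ differ by at most $c\gamma_n^{1/p}r^{s-1/p}$. Summing over dyadic radii gives $|z_n(x)|\le c\|z_n\|_{L^p}+c\gamma_n^{1/p}$, and (7) follows.

The last assertion follows from the compact embedding of $W^{1,p}(\Omega)$ in $W^{s,p}(\Omega)$ for $1/p<s<1$. $\square$

**(c) A single thin plate.** *We show that a bound in $W^{1,1}(\Omega)$ cannot replace convergence in this space.*

Take the data of case (a), and choose a plane $\{x_3=a\}$ on which $|R_{\mathbf i_3}e(u)|>\kappa$ at some point. With $b$ as in the proof of Theorem 7, let
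$$k_n=k-(k-\kappa)\,b\big((x_3-a)/\sqrt{\lambda_n}\big).$$
This sequence satisfies (6) and is bounded in $W^{1,1}(\Omega)$. Step (iii) of that proof, with $t=\sqrt{\lambda_n}/2$, shows that every weak cluster point of $\{u_n\}$ satisfies (17). The solution $u$ violates (17) for a suitable $\sigma$. Hence $u$ is not even a weak cluster point of $\{u_n\}$.

## 5 Further Examples in Contact Mechanics

Theorem 6 assumes a positive lower bound on $k_n$ and allows no local defects in the gap. Its proof also uses the fact that only the deviator is constrained. We show that each of these features is needed.

The three examples use one observation. Suppose that $z_n\in K$ and $\|u_n-z_n\|_V\to0$. If $u_n\to u$ in $V$, then $z_n\to u$ uniformly on $\overline\Omega$, by Lemma 9(a).

**(a) The lower bound $\kappa$.** Let $u$ be given by (18), and let $\ell$ be a segment parallel to $\mathbf i_2$ inside the ball where $\chi=1$. Let $O_n$ be the $1/n$-neighbourhood of $\ell$, and let $z_n$ solve (1) on
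$$\{v\in K:e(v)=0\text{ in }O_n\}.$$
Take $g_n=g$. Let $k_n$ equal a small positive constant on $O_n$ and equal $k$ elsewhere. By Lemma 5, applied for each fixed $n$, this constant and $\lambda_n\le1/n$ can be chosen so that $\|u_n-z_n\|_V\le1/n$.

We have $\mathcal H^2_\infty(O_n)\to0$, so (7) holds. By (8), however, $z_n$ is a polynomial of degree at most two on $O_n$. The restriction of $u$ to $\ell$ is not such a polynomial, so $u_n\not\to u$.

**(b) Local defects in the gap.** Suppose that $x_0$ is a relative interior point of $\Gamma_3$ near which the boundary is $C^1$, and that $u_\nu(x_0)>g'>0$. Take $k_n=k$. Let $g_n=g'$ on $\Gamma_3\cap B(x_0,1/n)$ and $g_n=g$ elsewhere, and let $z_n=u_{K_n}$. By Lemma 5, $\|u_n-z_n\|_V\le1/n$ if $\lambda_n$ is small enough. Since $z_{n\nu}(x_0)\le g'$, we get $u_n\not\to u$. Thus a defect in the gap which shrinks to a point can destroy convergence.

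**(c) A bound on the full strain.** Replace $e(v)$ by $\varepsilon(v)$ in the definitions of $K$, $K_n$ and $P_n$. Lemma 5 remains true with the same proof, and Lemma 9(a) still applies. As in Sect. 4(a), the field $u=k't\sin(x_1/t)\chi\,\mathbf i_1$ is the solution for a smooth body force. It satisfies $\partial_1u_1>\kappa$ on some segment $\ell$ parallel to $\mathbf i_1$.

A segment has zero $H^1$ capacity in $\mathbb R^3$. Hence there are $k_n\to k$ in $H^1(\Omega)$ with $\kappa\le k_n\le k$ and $k_n=\kappa$ near $\ell$. Take $g_n=g$ and $z_n=u_{K_n}$. The first component of $z_n$ is $\kappa$-Lipschitz along $\ell$, so $z_n$ cannot converge uniformly to $u$. For sufficiently small $\lambda_n$, we again have $u_n\not\to u$. Thus the $H^1$ case of Corollary 14 fails for a bound on the full strain.

These results have a direct mechanical meaning. A region where $k_n<k$ is an inclusion which locks earlier than the surrounding material. Under a deviatoric locking law, and as long as $k_n\ge\kappa$, inclusions of vanishing area content have no effect in the limit. This covers thin fibres, and also much more irregular sets. A thin plate does have an effect, because it bounds the shear in its own plane. Plates in all directions bound the shear in every plane, and this is Tresca's condition. Theorem 6(ii) shows that no arrangement of such inclusions with vanishing volume imposes a stronger constraint in the limit.
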